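# Sequential estimation with a pre-assigned variance bound for every claims distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**
An actuary who estimates a premium would like the variance of the estimate to stay below a level $b$ chosen in advance. Stein achieved this for normal data, but without a model an exact bound has been considered out of reach. In this paper, we start from an arbitrary sequence of estimators and build a three-stage procedure whose variance is at most $b$, for every $b>0$ and every distribution of the iid observations. At each distribution where the given estimators are asymptotically linear with asymptotic variance $0<\sigma^2<\infty$, the guarantee is free in the limit: as $b\to0$, the expected sample size is $(1+o(1))\sigma^2/b$ and the mean squared error is $b+o(b)$. This general construction has impractically large constants. For the pure premium, we also give a simple explicit procedure with the same variance guarantee. If the claims are non-degenerate and have a finite fourth moment, its bias is $o(b)$ and its expected sample size is at most $\sigma^2/b+O(1)$.

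**Keywords** Asymptotic linearity · Bounded variance point estimation · Distribution-free methods · Expected shortfall · Pure premium · Sequential methods · Value-at-Risk

## 1 Introduction

Premiums, reserves and capital requirements are computed from random claims, so they are random too. An insurer may therefore ask that the variance of a reported figure not exceed a given level $b$. If an estimator based on $n$ claims has variance about $\sigma^2/n$, this calls for $n^\star=\sigma^2/b$ claims. As $\sigma^2$ is unknown, the data must determine the sample size. Stein [20] showed how to meet such a requirement exactly for normal data, and Birnbaum and Healy [3] treated several other parametric families. These guarantees are lost when the model is misspecified.

Hu and Hong [12] posed the problem for the pure premium without a model. They stop sampling when the estimated variance of the sample mean reaches $b$. Under a moment condition of order greater than four, they obtain a variance of $b+o(b)$ and an expected sample size of $n^\star+O(1)$. They accept an approximate variance because, they argue, no reasonable estimator can meet the bound itself in a nonparametric setting. The related theory of risk-efficient estimation is also asymptotic, and it treats one class of estimators at a time under moment conditions (e.g. Refs. [7, 8, 10]). The general stopping rules of [6, 11] give asymptotic coverage. Efficient intervals with finite-sample guarantees require a known bound on the support or on a moment (e.g. Refs. [15, 16]).

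In this paper, we show that the exact bound can be met with no assumption on the distribution of the iid data. Any sequence of estimators with values in a separable Hilbert space can be converted into a three-stage procedure whose variance is at most $b$ for every distribution and every $b$. Wherever the original estimators are asymptotically linear with $0<\sigma^2<\infty$, the procedure uses $(1+o(1))n^\star$ observations on average as $b\to0$. It also agrees, to first order, with the estimate of an actuary who knew $n^\star$. The result covers the pure premium under a finite variance alone. It covers higher moments, Value-at-Risk and expected shortfall, which [12] names as further quantities of interest. To our knowledge, it is the first variance guarantee that holds for all distributions at the first-order optimal cost.

Two earlier results also make general estimators stable. Soloff et al. [19] prove that bagging stabilizes any algorithm with bounded output. Smith [18] makes asymptotically normal estimators differentially private under bias and moment conditions. Both work at a fixed sample size, where the goal considered here is unattainable; see Theorem 3.3.

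The rest of the paper proceeds as follows. Section 2 explains what can be guaranteed and introduces our basic tools. Section 3 describes the procedures and states their properties. Section 4 applies them to several actuarial quantities, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Why the variance?

Consider any procedure that stops on a run of zero claims, say after $n$ of them. Let each claim equal $0$ or $x$ with probability $1/2$. With probability at least $2^{-n}$, the procedure returns a number that does not depend on $x$, although the pure premium is $x/2$. Its mean squared error is therefore unbounded in $x$. This is the phenomenon of Bahadur and Savage [2]. It rules out a universal bound on the mean squared error, and hence on the variance of an unbiased estimator.

It also rules out the stopped sample mean. That estimator equals $0$ with probability at least $2^{-n}$. It is at least $x/4$ on the event $\{\inf_k\bar X_k\ge x/4\}$, whose probability is positive and free of $x$. So its variance is unbounded in $x$ too.

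The argument does not exclude a biased estimator with bounded variance. A constant is a trivial example. The real question is whether one procedure can have variance at most $b$ at all distributions and still be efficient at all the regular ones. Such a procedure is reproducible under any circumstances: two actuaries who apply it to independent data from the same source obtain answers whose mean squared difference is at most $2b$.

### 2.2 Some key components

Let $X_1,X_2,\ldots$ be iid with an unknown law $F$ on a measurable space $\mathcal X$. An observation may be a claim, or a claim together with covariates. Let $\mathbb H$ be a real separable Hilbert space with norm $|\cdot|$. We write $\|Y\|_p=(\mathsf E|Y|^p)^{1/p}$ and $\mathsf V(Y)=\mathsf E|Y-\mathsf EY|^2$. A *procedure* consists of a stopping time $N$ and an estimator $\hat\theta$ based on $X_1,\ldots,X_N$.

Let $T_n:\mathcal X^n\to\mathbb H$, $n\ge1$, be measurable. We call $(T_n)$ *asymptotically linear at $F$* if there are $\theta\in\mathbb H$ and $\psi:\mathcal X\to\mathbb H$, with $\mathsf E\psi(X_1)=0$ and $0<\sigma^2=\mathsf E|\psi(X_1)|^2<\infty$, such that

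$$\Delta_n=\sqrt n\,(T_n-\theta)-n^{-1/2}\sum_{i=1}^n\psi(X_i)\to0\quad\text{in probability}.\tag{1}$$

None of $\theta$, $\psi$ and $\sigma^2$ is known, and $T_n$ need not have any finite moment. We put $n^\star=\sigma^2/b$.

Stein's argument rests on the independence of the sample mean and the sample variance. We replace it by a cyclic splitting device that Avramidis and Wilson [1] used for control variates. Deal the observations into three independent streams, indexed modulo 3. Let $e_i$ be a fixed square-integrable function of streams $i-1$ and $i$, with conditional mean zero given stream $i-1$. Then $e_i$ has conditional mean zero given both other streams, and these two streams determine $e_{i-1}$. Hence $e_1,e_2,e_3$ are orthogonal, and their average $\bar e$ satisfies

$$\mathsf E|\bar e|^2=\tfrac13\,\mathsf E|e_1|^2.\tag{2}$$

Thus each stream may choose the sample size of the next one, and the data used for that choice need not be discarded.

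## 3 Distribution-free sequential estimation with bounded variance

### 3.1 Our proposal

The general procedure involves three absolute constants $K$, $r_0$ and $b_0$, which are fixed in Sect. 3.3. For $b>b_0$, it takes no observations and returns $0$. For $b\le b_0$, put

$$J=\lfloor\log_2(1/b)\rfloor,\qquad \beta=2^{-J}\in[b,2b),\qquad R=\lfloor\sqrt J\rfloor,\qquad b'=b-b^{5/4}.$$

For each *level* $l=0,\ldots,J$, put

$$m_l=2^{J-l},\qquad \gamma_l=2^{l/8},\qquad c_l=\gamma_l/\sqrt{m_l}=\sqrt\beta\,\gamma_l^5,\qquad k_l=\lceil\gamma_l^7\rceil.\tag{3}$$

Independent copies of a statistic are always computed from disjoint blocks of observations.

We first replace $T_{m_l}$ by a statistic $Y_l$ of $m_l$ observations whose fluctuations can be controlled for every $F$. Let $\Pi_c$ be the projection onto the ball $\{y:|y|\le c\}$. Put $Y_J=0$. For $l<J$, let $A_l$ be the average of the values of $Y_{l+1}$ on the two halves of the block, and define

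$$W_l=\Pi_{c_l}(T_{m_l}-A_l),\qquad Y_l=A_l+W_l.\tag{4}$$

Comparing a block with its two halves is familiar from multilevel Monte Carlo [5], and clipping to shrinking balls is used in private estimation [4]. Write $\theta_l=\mathsf EY_l$ and $v_l=m_l\mathsf V(Y_l)$.

Next, we estimate $v_l$. Let $U_l$ be the average of $k_l$ independent copies of $m_l|Y_l-Y_l'|^2/2$, where $Y_l'$ is an independent copy of $Y_l$. Define

$$\hat v_l=U_l+\gamma_l^{-1}+\sum_{j=l+1}^J\gamma_j^{-3}U_j.\tag{5}$$

The last sum protects against a large variance that happens to go unnoticed at level $l$.

We must also choose a level. A high level has many short blocks, so its variance is easy to assess, but it may be biased. Since (1) carries no rate, we let the data decide, in the spirit of Lepski [13]. Fix a starting level $r\le R$. For each $l$ with $r\le l<R$, compute $k_l$ independent copies of $W_l$, and raise an *alarm* at $l$ if one of them has norm greater than $\sqrt\beta/\gamma_l$. Let $\lambda$ be the lowest level with an alarm, with $\lambda=R$ if there is none. Let $\lambda'$ be an independent copy of $\lambda$, and compute $U_r,\ldots,U_J$ from further observations. Put

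$$\kappa=\max\{\lambda,\lambda'\},\qquad n=m_\kappa\left\lceil\frac{(1+K/\gamma_\lambda)\,\hat v_\kappa}{3b'm_\kappa}\right\rceil.\tag{6}$$

The factor $1+K/\gamma_\lambda$ pays for the variance created by choosing the level at random. The pair $(\kappa,n)$ is computed from blocks in fixed positions among the first

$$M_r=\sum_{l=r}^J4k_lm_l\le\frac{100}{b\gamma_r}\tag{7}$$

observations of a stream.

Finally, a small pilot sample chooses $r$ so that $3M_r$ is unlikely to exceed $n^\star$. Algorithm 1 collects these steps.

---

**Algorithm 1:** Bounded variance procedure for a general estimator

1. Put $g=\lceil b^{-1/3}\rceil$. From $2g^2$ observations, compute the average $\hat s$ of $g$ independent copies of $\min\{1,\,g|T_g-T_g'|^2/2\}$, where $T_g'$ is an independent copy of $T_g$. Put $\hat r=\min\{R,(r_0+2)/\hat s\}$, with $\hat r=R$ if $\hat s=0$.
2. Deal all later observations in rotation into three streams. Carry out Steps 3 and 4 on these same streams for $r=\lfloor\hat r\rfloor$ and $r=\lceil\hat r\rceil$.
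3. For $i=1,2,3$, compute the pair (6) from stream $i-1$, and call it $(\kappa_i,n_i)$.
4. Split the first $n_i$ observations of stream $i$ into blocks of size $m_{\kappa_i}$, and average $Y_{\kappa_i}$ over these blocks. Let $\hat\theta(r)$ be the mean of the three averages.
5. With $w=\hat r-\lfloor\hat r\rfloor$, return $\hat\theta=(1-w)\,\hat\theta(\lfloor\hat r\rfloor)+w\,\hat\theta(\lceil\hat r\rceil)$.

---

Sampling takes place in three stages, at Steps 1, 3 and 4. The total sample size is $N=2g^2+3\max\{M_r,n_1,n_2,n_3\}$, where the maximum also runs over the two values of $r$.

For the pure premium $\mu=\mathsf EX_1$ of non-negative claims, a much simpler procedure is available. It uses a cap $L>0$, and we write $x\wedge L=\min\{x,L\}$.

---

**Algorithm 2:** Bounded variance procedure for the pure premium

1. Cap all claims at $L$, and supply fresh claims to three streams as needed. In each stream, split the claims into consecutive pairs. Call half the squared difference of a pair its *score*.
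2. Put $k_0=\lceil b^{-1/2}\rceil$. In each stream, let $a$ be the smaller of the averages of the first $k_0$ scores and the next $k_0$ scores. Put $k=\max\{k_0,\lfloor a/(12b)\rfloor\}$.
3. Let $S$ and $Q$ be the sum and the sum of squares of the following $k$ scores. With $0/0=0$, put $D=\max\{S+8Q/S,\,2L^2\}$ and $n=\lceil D/(3b(k+1))\rceil$.
4. Average the first $n_i$ capped claims of stream $i$, where $n_i$ is the value of $n$ from stream $i-1$. Return the mean $\hat\mu$ of the three averages.

---

### 3.2 Properties

The first two theorems together form our main result. Theorem 3.1 assumes nothing about the estimators or the distribution. Theorem 3.2 shows that nothing is lost to first order wherever (1) holds.

**Theorem 3.1** *For every sequence $(T_n)$, every $b>0$ and every distribution $F$, Algorithm 1 satisfies*

$$\mathsf V(\hat\theta)\le b.$$

*Moreover, $N\le Cb^{-3}$ always, where $C$ is an absolute constant.*

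*Proof* Given in the Appendix. □

**Theorem 3.2** *If $(T_n)$ is asymptotically linear at $F$, then, as $b\to0$, Algorithm 1 satisfies*

$$\mathsf E\left|\frac N{n^\star}-1\right|\to0,\qquad |\mathsf E\hat\theta-\theta|=o(\sqrt b),\qquad \mathsf E|\hat\theta-\theta|^2=b+o(b).$$

*In addition, $b^{-1/2}\{\hat\theta-T_{\lceil n^\star\rceil}(X_1,\ldots,X_{\lceil n^\star\rceil})\}\to0$ in probability.*

*Proof* Given in the Appendix. □

Theorem 3.2 is a statement about each fixed $F$. By Sect. 2.1, it cannot in general be uniform. It requires no uniform integrability, no Anscombe condition and no user-supplied estimator of $\sigma^2$.

The next theorem is an information bound of the Cramér–Rao type, proved without regularity conditions on the procedure.

**Theorem 3.3** *Let $h$ be a bounded real function with $\mathsf Eh(X_1)=0$ and $\mathsf Eh(X_1)^2=1$ under $F$. Let $dF_t=(1+th)\,dF$ for $|t|\le\delta$, where $0<\delta\sup|h|<1$. Consider real-valued procedures indexed by $b$. Suppose that, under each $F_t$, the estimator has variance at most $b$ and converges in probability to a number $\theta(t)$ as $b\to0$. If $\theta'(0)$ exists, then*

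$$\liminf_{b\to0}\ \sup_{|t|\le\delta}\ b\,\mathsf E_{F_t}(N)\ge\theta'(0)^2.$$

*In particular, suppose that a procedure has variance at most $b$ and is consistent for the pure premium at every two-point claims distribution. If its sample size $n(b)$ is non-random, then $b\,n(b)\to\infty$.*

*Proof* Given in the Appendix. □

For the pure premium, and for any real functional that is pathwise differentiable with gradient $\psi$, we have $\theta'(0)=\mathsf E[\psi(X_1)h(X_1)]$. The supremum of $\theta'(0)^2$ over $h$ is then $\sigma^2$. In this local sense, the cost in Theorem 3.2 is optimal.

Our last theorem retains the bounded excess sample size of [12] and adds the exact variance bound.

**Theorem 3.4** *For all $b>0$ and $L>0$, and every distribution $F$ on $[0,\infty)$, Algorithm 2 satisfies*

$$\mathsf E(\hat\mu)=\mathsf E(X_1\wedge L)\qquad\text{and}\qquad\mathsf V(\hat\mu)\le b.$$

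*If $\sigma^2=\mathsf V(X_1)>0$, $\mathsf EX_1^4<\infty$ and $L=b^{-1/3}$, then, as $b\to0$,*

$$\mathsf E(N)\le n^\star+O(1),\qquad \mathsf E(\hat\mu)-\mu=o(b),\qquad \mathsf E(\hat\mu-\mu)^2\le b+o(b^2).$$

*If instead $L$ is a fixed policy limit, so that $X_1\le L$, then $\hat\mu$ is exactly unbiased, and $\mathsf E(N)\le n^\star+O(1)$ whenever $\sigma^2>0$.*

*Proof* Given in the Appendix. □

### 3.3 Choice of the constants

Let $C_1$ and $C_2$ be the absolute constants in Lemmas A.2 and A.3. We take $K=C_1+6C_2$ and an integer $r_0\ge68$ with $\gamma_{r_0}\ge K$. We then take $b_0$ so small that, for all $b\le b_0$, we have $R\ge r_0$, $b'\ge b/2$ and the last inequality in Eq. (16). None of these choices depends on $F$, $(T_n)$ or $\mathbb H$.

The resulting $b_0$ is extremely small. Algorithm 1 should therefore be read as a proof of what is possible. Algorithm 2 has no unspecified constants and can be run at any level $b$.

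## 4 Examples

In each example, Theorem 3.1 holds for every distribution. The stated conditions, together with $\sigma^2>0$, are needed only for Theorem 3.2.

### 4.1 The pure premium and higher moments

For the sample mean, (1) holds with $\Delta_n=0$ as soon as the claims have a finite variance. This includes Pareto claims with tail index in $(2,4]$, which the variance theorem of [12] excludes. Likewise, the $j$th sample moment is covered when $\mathsf EX_1^{2j}<\infty$.

### 4.2 Value-at-Risk and expected shortfall

Let $q$ be the $p$th quantile of $F$, where $0<p<1$. If the distribution function has a positive derivative at $q$, the sample quantile satisfies (1) with $\sigma^2=p(1-p)/F'(q)^2$; see [9]. No density has to be estimated. The tail of $F$ may even be so heavy that the sample quantile has infinite variance for every $n$.

For expected shortfall, take

$$T_n=\min_t\Big\{t+\frac1{n(1-p)}\sum_{i=1}^n(X_i-t)_+\Big\}.$$

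If $q$ is unique and $\mathsf EX_1^2<\infty$, then (1) holds with $\sigma^2=\mathsf V[(X_1-q)_+]/(1-p)^2$; see [17].

### 4.3 Curves and selected models

Let $\mathbb H=L^2(\pi)$, where $\pi$ is a probability measure on policy limits. If $\mathsf EX_1^2<\infty$, the empirical version of the curve $u\mapsto\mathsf E(X_1\wedge u)$ satisfies (1). Our bound then applies to the integrated variance of the whole curve.

The estimator $T_n$ may also contain a model selection step or a regression tree. Theorem 3.1 then accounts for all the variability due to selection, whether or not the selection settles down.

## 5 Concluding remarks

For iid data, a pre-assigned variance bound needs no model. It can be enforced at all distributions simultaneously, and it costs nothing to first order wherever the underlying estimator is asymptotically linear. What cannot be controlled at all distributions is the bias.

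Several questions remain. We have not determined whether two stages suffice, and we have not sought usable constants for Algorithm 1. Theorem 3.2 also does not cover estimators that converge more slowly than $n^{-1/2}$, such as nonparametric density estimators.

## Appendix

### Preliminaries

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Limits and the symbols $o$ and $O$ refer to $b\to0$ with $F$ fixed. If $\bar U$ is the average of $k$ iid copies of a non-negative variable $U$, then [14]

$$\mathbb P(\bar U\le\mathsf EU-t)\le\exp\{-kt^2/(2\mathsf EU^2)\},\qquad t>0.\tag{8}$$

Put $Z_l=\sqrt{m_l}(Y_l-\theta_l)$ and $\xi_l=\sqrt{m_l}(W_l-\mathsf EW_l)$. Using primes for the two halves of a block, Eq. (4) gives $Z_J=0$ and

$$Z_l=\frac{Z_{l+1}'+Z_{l+1}''}{\sqrt2}+\xi_l,\qquad |\xi_l|\le2\gamma_l,\qquad\|\xi_l\|_2\le\sqrt{m_l}\,\|W_l\|_2\le\gamma_l.\tag{9}$$

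The first term has $L^2$ norm $\sqrt{v_{l+1}}$. Summing over levels, we obtain

$$|\sqrt{v_l}-\sqrt{v_j}|\le C\gamma_j,\qquad l\le j\le J.\tag{10}$$

The first lemma shows that the recursion (4) preserves asymptotic linearity and strengthens it to convergence in $L^2$.

**Lemma A.1** *Assume (1), and put $\Psi_l=m_l^{-1/2}\sum_{i\le m_l}\psi(X_i)$. For each fixed $l$, we have $\|\sqrt{m_l}(Y_l-\theta)-\Psi_l\|_2\to0$.*

*Proof* The numbers $\tau_l=m_lc_l=\gamma_l\sqrt{m_l}$ decrease in $l$, and $\tau_J=2^{J/8}\to\infty$. Hence $\eta=\mathsf E[|\psi|^2\,\mathbb I(|\psi|>\tau_J)]\to0$. Define

$$\Lambda_l=\theta+\frac1{m_l}\sum_{i\le m_l}\psi(X_i)\,\mathbb I(|\psi(X_i)|\le\tau_l),\qquad u_l=\frac{|Y_l-\Lambda_l|}{c_l},\qquad x_l=\|u_l\|_4.$$

We have $u_J\le|\theta|+1$ and $u_J\to0$ pointwise, so $x_J\to0$.

For $l<J$, let $\bar\Lambda=(\Lambda_{l+1}'+\Lambda_{l+1}'')/2$ and $\Pi=\Pi_{c_l}$. Since $\Pi$ is odd,

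$$Y_l-\bar\Lambda=\big[A_l-\bar\Lambda-\Pi(A_l-\bar\Lambda)\big]+\big[\Pi(T_{m_l}-A_l)-\Pi(\bar\Lambda-A_l)\big].$$

The first bracket has norm $(|A_l-\bar\Lambda|-c_l)_+$. The second has norm at most $\min\{2c_l,|T_{m_l}-\bar\Lambda|\}$, because $\Pi$ is 1-Lipschitz.

Let $B_l$ count the indices $i\le m_l$ with $|\psi(X_i)|>\tau_{l+1}$. Then $|\Lambda_l-\bar\Lambda|\le c_lB_l$. If $B_l=0$, then $|T_{m_l}-\bar\Lambda|/c_l=|\Delta_{m_l}|/\gamma_l$. With $\alpha=c_{l+1}/(2c_l)=2^{-3/8}$, it follows that

$$u_l\le\big(\alpha(u_{l+1}'+u_{l+1}'')-1\big)_++\zeta_l,\qquad\zeta_l=\min\{2,|\Delta_{m_l}|/\gamma_l\}+3B_l.\tag{11}$$

We claim that $\epsilon=\max_{l<J}\|\zeta_l\|_4\to0$. The variable $B_l$ is binomial with mean at most $m_l\eta/\tau_{l+1}^2\le2\eta$, so $\|B_l\|_4\to0$ uniformly in $l$. For $l\le J/2$, the first term of $\zeta_l$ is uniformly small in $L^4$ because $m_l\ge2^{J/2}$ and $\Delta_n\to0$ in probability. For $l>J/2$, it is uniformly small because $\gamma_l\ge2^{J/16}$ and $(\Delta_n)$ is bounded in probability. This proves the claim.

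For $u,u'\ge0$,

$$(\alpha(u+u')-1)_+^4\le\alpha^4(u^4+u'^4)+16(uu')^4.$$

Indeed, if $\min\{u,u'\}\le1$, the left side is at most $(\alpha\max\{u,u'\})^4$. Otherwise $u+u'\le2uu'$. By Eq. (11) and the independence of the two halves,

$$x_l\le\big(2^{-1/2}x_{l+1}^4+16x_{l+1}^8\big)^{1/4}+\epsilon\le0.95\,x_{l+1}+\epsilon\qquad\text{if }x_{l+1}\le1/4.$$

For small $b$, downward induction now gives $\max_lx_l\le\max\{x_J,20\epsilon\}\to0$.

For fixed $l$, we conclude that $\sqrt{m_l}\,\|Y_l-\Lambda_l\|_2\le\gamma_lx_l\to0$. Splitting into variance and squared mean also gives

$$\|\sqrt{m_l}(\Lambda_l-\theta)-\Psi_l\|_2^2\le\eta+m_l\eta^2/\tau_l^2\le\eta+\eta^2\to0.\qquad\square$$

The next two lemmas hold for every $F$.

**Lemma A.2** *There is an absolute constant $C_1$ such that, for $1\le l\le J$,*

$$\mathsf E(v_l/\hat v_l)\le1+C_1/\gamma_l\qquad\text{and}\qquad\mathsf E|\hat v_l-v_l|\le C_1(1+v_l)/\gamma_l.$$

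*Proof* For centered iid $Z'$ and $Z''$, expanding the fourth power gives $\mathsf E|Z'+Z''|^4\le2\mathsf E|Z'|^4+6(\mathsf E|Z'|^2)^2$. Thus Eq. (9) implies

$$\|Z_j\|_4\le2^{-1/4}\|Z_{j+1}\|_4+2\sqrt{v_{j+1}}+2\gamma_j.$$

Iterating and using Eq. (10), we get

$$\|Z_j\|_4\le C\sum_{i\ge j}2^{-(i-j)/4}(\sqrt{v_j}+\gamma_i)\le C(\sqrt{v_j}+\gamma_j).$$

Hence each of the $k_j$ terms averaged in $U_j$ has mean $v_j$ and $L^2$ norm at most $C(v_j+\gamma_j^2)$.

Call level $j$ *reliable* if $U_j\ge v_j-\gamma_j^{-3}(v_j+\gamma_j^2)$, that is, if

$$(1-\gamma_j^{-3})v_j\le U_j+\gamma_j^{-1}.$$

By Eq. (8), this fails with probability at most $\exp(-ck_j\gamma_j^{-6})\le e^{-c\gamma_j}$. Level $J$ is always reliable, since $v_J=0$.

Let $j$ be the first reliable level with $j\ge l$. If $j=l$, then $v_l/\hat v_l\le(1-\gamma_l^{-3})^{-1}$. If $j>l$, then level $j-1$ is unreliable, and Eqs. (10) and (5) give

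$$v_l\le2v_j+C\gamma_j^2\le C(U_j+\gamma_j^2)\le C\gamma_j^3\,\hat v_l.$$

Therefore

$$\mathsf E(v_l/\hat v_l)\le(1-\gamma_l^{-3})^{-1}+C\sum_{j>l}\gamma_j^3e^{-c\gamma_{j-1}}\le1+C/\gamma_l.$$

For the second assertion,

$$\mathsf E|\hat v_l-v_l|\le C\frac{v_l+\gamma_l^2}{\sqrt{k_l}}+\frac1{\gamma_l}+\sum_{j>l}\frac{2v_l+C\gamma_j^2}{\gamma_j^3}\le\frac{C(1+v_l)}{\gamma_l}.\qquad\square$$

Now fix a starting level $r$ with $r_0\le r\le R$. Call a level $l$ with $r\le l<R$ *active* if $\mathbb P(|W_l|>\sqrt\beta/\gamma_l)>\gamma_l^{-6}$, and *inactive* otherwise. Let $l^\star$ be the lowest active level, with $l^\star=R$ if there is none. This level depends on $F$ and $b$ but is not random. Put $\rho=\mathsf E(1/\gamma_\lambda)$.

Since $|W_l|\le c_l=\sqrt\beta\gamma_l^5$, every inactive level satisfies

$$|\theta_l-\theta_{l+1}|\le\mathsf E|W_l|\le2\sqrt\beta/\gamma_l,\qquad\|\xi_l\|_2\le(m_lc_l\mathsf E|W_l|)^{1/2}\le2/\gamma_l.\tag{12}$$

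**Lemma A.3** *Let $a_r,\ldots,a_R$ be non-random elements of $\mathbb H$ or of $\mathbb R$. Suppose that $|a_l-a_{l+1}|$ is at most $\gamma_l^5$ for active $l$, and at most $2/\gamma_l$ for inactive $l$. Then $\|a_\kappa-a_{l^\star}\|_2\le C\rho$. In particular, there is an absolute constant $C_2$ such that*

$$\|\theta_\kappa-\theta_{l^\star}\|_2\le C_2\sqrt b\,\rho.$$

*Proof* All levels from $r$ to $l^\star-1$ are inactive. Summing increments gives

$$|a_\kappa-a_{l^\star}|\le\frac C{\gamma_\kappa}+\frac C{\gamma_{l^\star}}+\sum_{j\text{ active}}\gamma_j^5\,\mathbb I(\kappa>j).$$

Since $\kappa$ is the larger of two independent copies of $\lambda$,

$$\mathsf E\gamma_\kappa^{-2}\le\mathsf E(\gamma_\lambda^{-1}\gamma_{\lambda'}^{-1})=\rho^2.$$

At an active level $j$, we have $\mathbb P(\lambda>j)\le(1-\gamma_j^{-6})^{k_j}\le e^{-\gamma_j}$. So the sum over active levels has $L^2$ norm at most

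$$\sum_{j\ge l^\star}\gamma_j^5(2e^{-\gamma_j})^{1/2}\le C/\gamma_{l^\star}.$$

Finally, $\rho\ge\mathbb P(\lambda\le l^\star)/\gamma_{l^\star}\ge(1-e^{-1})/\gamma_{l^\star}$, where the probability equals one if $l^\star=R$. This proves the first assertion. The second follows by taking $a_l=\theta_l/\sqrt\beta$ and using Eq. (12). □

### Proof of Theorem 3.1

The case $b>b_0$ is trivial, so let $b\le b_0$. We first fix $r$ with $r_0\le r\le R$ and show that

$$\mathsf V(\hat\theta(r))\le b'.\tag{13}$$

Write the average computed from stream $i$ in Step 4 as $\theta_{\kappa_i}+e_i$. Given stream $i-1$, the error $e_i$ has mean zero and second moment $v_{\kappa_i}/n_i$. By Eq. (2),

$$\hat\theta(r)=\bar e+\tfrac13\sum_{i=1}^3\theta_{\kappa_i},\qquad\mathsf E\hat\theta(r)=\mathsf E\theta_\kappa,\qquad\mathsf E|\bar e|^2=\tfrac13\mathsf E(v_\kappa/n).\tag{14}$$

The variables $U_j$ are independent of $(\lambda,\lambda')$, so Lemma A.2 applies conditionally on this pair. Using Eq. (6), $\gamma_\kappa\ge\gamma_\lambda\ge K$ and $K-C_1=6C_2$, we get

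$$\mathsf E|\bar e|^2\le b'\,\mathsf E\left[\frac{1+C_1/\gamma_\lambda}{1+K/\gamma_\lambda}\right]\le b'(1-3C_2\rho).$$

Minkowski's inequality, Lemma A.3 and $b\le2b'$ now give

$$\|\hat\theta(r)-\theta_{l^\star}\|_2\le\sqrt{b'}\big(1-\tfrac32C_2\rho\big)+C_2\sqrt b\,\rho\le\sqrt{b'}.\tag{15}$$

As $\theta_{l^\star}$ is not random, Eq. (13) follows.

The pilot sample is independent of the streams. By Eq. (13) and Minkowski's inequality, the conditional variance of $\hat\theta$ given the pilot sample is at most $b'$.

The conditional mean has the form $f(\hat s)$. By Eq. (14), each $\mathsf E\hat\theta(r)$ lies in the convex hull of $\theta_0,\ldots,\theta_R$. This set has diameter at most $\sum_{l<R}c_l\le C\sqrt b\,\gamma_R^5$. The map $s\mapsto\min\{R,(r_0+2)/s\}$ is $R^2$-Lipschitz. Hence $f$ is Lipschitz with constant $C\sqrt b\,\gamma_R^5R^2$. Since $\mathsf V(\hat s)\le1/g\le b^{1/3}$,

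$$\mathsf V(f(\hat s))\le C\gamma_R^{10}R^4\,b^{4/3}\le b^{5/4}.\tag{16}$$

The last inequality holds below an absolute threshold because $R\le\{\log_2(1/b)\}^{1/2}$. Thus $\mathsf V(\hat\theta)\le b'+b^{5/4}=b$.

Finally, $|Y_l|\le\sum_{j<J}c_j\le Cb^{-1/8}$ for every $l$. Hence $\hat v_l\le Cb^{-5/4}$, and

$$|\hat\theta|\le Cb^{-1/8},\qquad N\le Cb^{-9/4}\le Cb^{-3}.\tag{17}$$

### Proof of Theorem 3.2

*Step 1: a fixed starting level.* Fix $r\ge r_0$, and put $d_l=\|Z_l-\Psi_l\|_2$. For each fixed $l$, Lemma A.1 gives $|\theta_l-\theta|=o(\sqrt b)$ and $d_l\to0$. The linear terms cancel in $W_l=Y_l-A_l$, so it also gives $\|W_l\|_2=o(\sqrt b)$.

Thus each fixed level is eventually inactive. The probability of an alarm there tends to zero, because $k_l$ does not depend on $b$. Since $R\to\infty$, we conclude that $l^\star\to\infty$, that $\lambda\to\infty$ in probability, and that $\rho\to0$.

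We have $\Psi_l=(\Psi_{l+1}'+\Psi_{l+1}'')/\sqrt2$, so Eq. (9) implies $|d_l-d_{l+1}|\le\|\xi_l\|_2$. By Eq. (12), for any fixed $l\ge r$,

$$|\theta_{l^\star}-\theta|/\sqrt\beta+d_{l^\star}\le o(1)+C/\gamma_l.$$

As $l$ is arbitrary, the left side tends to zero. By Eqs. (9) and (12), Lemma A.3 applies to $a_l=d_l$ as well as to $\theta_l/\sqrt\beta$. Therefore

$$\|\theta_\kappa-\theta\|_2=o(\sqrt b),\qquad\|d_\kappa\|_2\to0.\tag{18}$$

Since $|\sqrt{v_\kappa}-\sigma|\le d_\kappa$, we have $v_\kappa\to\sigma^2$ in $L^1$. By Lemma A.2,

$$\mathsf E|\hat v_\kappa-v_\kappa|\le C_1\{(1+\sigma^2)\rho+\mathsf E|v_\kappa-\sigma^2|\}\to0.$$

Both $K/\gamma_\lambda$ and $bm_\kappa\le\gamma_\kappa^{-8}$ are bounded by one and tend to zero in probability. Equations (6), (14) and (18) now yield

$$\mathsf E|bn_i-\sigma^2/3|\to0,\qquad|\mathsf E\hat\theta(r)-\theta|=o(\sqrt b).\tag{19}$$

Let $\bar\psi_{i,k}$ be the average of $\psi$ over the first $k$ observations of stream $i$, and let $\nu=\lceil n^\star/3\rceil$. Given stream $i-1$, the variables $e_i-\bar\psi_{i,n_i}$ and $\bar\psi_{i,n_i}-\bar\psi_{i,\nu}$ have second moments

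$$d_{\kappa_i}^2/n_i\qquad\text{and}\qquad\sigma^2|1/n_i-1/\nu|,$$

respectively. Both are $o_P(b)$. Hence

$$\hat\theta(r)=\theta+\tfrac13\sum_{i=1}^3\bar\psi_{i,\nu}+o_P(\sqrt b).\tag{20}$$

*Step 2: the random starting level.* Let $G$ be a centered Gaussian element of $\mathbb H$ with the covariance of $\psi(X_1)$. By (1) and the central limit theorem in $\mathbb H$, $\sqrt{g/2}\,(T_g-T_g')$ converges in distribution to $G$. Thus

$$\mathsf E\hat s\to s=\mathsf E\min\{1,|G|^2\},\qquad 0<s\le\min\{1,\sigma^2\}.$$

By Hoeffding's inequality, the event $\mathcal E=\{|\hat r-(r_0+2)/s|\le1\}$ fails with probability $o(b^p)$ for every $p$. In view of Eq. (17), its complement contributes negligibly to all the expectations below.

On $\mathcal E$, both starting levels belong to the fixed finite set $I$ of integers within distance 2 of $(r_0+2)/s$. Every $r\in I$ satisfies $r\ge r_0/s$. Since $r_0\ge68$, this gives $\gamma_r\ge300^{1/s}\ge300/s$. By Eq. (7), $bM_r\le\sigma^2/3$. Writing $n_i(r)$ for the sample sizes at starting level $r$, we have on $\mathcal E$

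$$|bN-\sigma^2|\le2bg^2+3\sum_{r\in I}\sum_{i=1}^3|bn_i(r)-\sigma^2/3|.$$

The right side tends to zero in $L^1$ by Eq. (19). Conditioning on the pilot sample and using Eq. (19) again gives $|\mathsf E\hat\theta-\theta|=o(\sqrt b)$.

The leading term in Eq. (20) does not depend on $r$, so Eq. (20) also holds for $\hat\theta$. That term averages $\psi(X_j)$ over $2g^2<j\le2g^2+3\nu$. This index set differs from $\{1,\ldots,\lceil n^\star\rceil\}$ in $o(n^\star)$ elements. By (1), $\hat\theta-T_{\lceil n^\star\rceil}=o_P(\sqrt b)$.

In particular, $(\hat\theta-\theta)/\sqrt b$ converges in distribution to $G/\sigma$. Fatou's lemma gives $\liminf b^{-1}\mathsf E|\hat\theta-\theta|^2\ge1$. Theorem 3.1 and the bound on the bias give the matching upper bound.

### Proof of Theorem 3.3

Let $P$ and $P'$ be laws on $\mathbb R$ with variances at most $b$ and means differing by $d$. We claim that their Kullback–Leibler divergence satisfies

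$$\mathrm{KL}(P\,\|\,P')\ge\frac{d^2}{2b+d^2/2}.\tag{21}$$

We may assume that $f=dP/dP'$ exists. Taylor's formula gives

$$\mathrm{KL}(P\,\|\,P')=\int_0^1(1-u)\int\frac{(f-1)^2}{1+u(f-1)}\,dP'\,du.$$

The mixture $uP+(1-u)P'$ has variance at most $b+d^2/4$. By the Cauchy–Schwarz inequality, the inner integral is therefore at least $d^2/(b+d^2/4)$. This proves Eq. (21).

Suppose that $\sup_{|t|\le\delta}b\,\mathsf E_{F_t}(N)\le A<\infty$ along a sequence $b\to0$. Let $P_t$ be the law of the estimator under $F_t$, and let $\phi_b(t)$ be its mean. Put $I_t=\int h^2/(1+th)\,dF$. For fixed $b$ and $t$, Wald's identity and the data processing inequality give, as $u\to t$,

$$\mathrm{KL}(P_t\,\|\,P_u)\le\frac Ab\,\mathrm{KL}(F_t\,\|\,F_u)=\frac A{2b}\,I_t\,(u-t)^2(1+o(1)).$$

By Eq. (21), $\limsup_{u\to t}|\phi_b(u)-\phi_b(t)|/|u-t|\le\sqrt{AI_t}$ at every $t$. Hence

$$|\phi_b(t)-\phi_b(0)|\le|t|\max_{|u|\le|t|}\sqrt{AI_u}.$$

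Consistency and the variance bound imply that $\phi_b(t)\to\theta(t)$. Letting $b\to0$ and then $t\to0$, and using $I_0=1$, we obtain $\theta'(0)^2\le A$.

For the last assertion, let $F$ give equal mass to $0$ and $x$, and take $h(0)=-1$ and $h(x)=1$. Then $\theta'(0)=x/2$, so $\liminf b\,n(b)\ge x^2/4$ for every $x$.

### Proof of Theorem 3.4

*The variance bound.* The scores are iid, lie in $[0,L^2/2]$, and have mean $s=\mathsf V(X_1\wedge L)$. Condition on $k$, which is independent of the scores that enter $D$. We show that

$$(k+1)\,s\,\mathsf E(1/D\mid k)\le1.\tag{22}$$

We use the exchangeability argument of conformal e-prediction [21]. Take $k+1$ iid scores $y_1,\ldots,y_{k+1}$, and let $D_{-i}$ be the value of $D$ computed without $y_i$. The left side of Eq. (22) equals $\mathsf E\sum_iy_i/D_{-i}$. It suffices to prove that this sum never exceeds one.

This is clear if $\Sigma=\sum_iy_i\le2L^2$. Otherwise, put $p_i=y_i/\Sigma\le1/4$ and $q=\sum_ip_i^2\le1/4$. Relabel so that $p_1$ is the largest. For every $i$,

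$$D_{-i}/\Sigma\ge1-p_i+8(q-p_i^2).$$

For $i\ge2$ we have $q-p_i^2\ge q/2$, so $D_{-i}/\Sigma\ge(1-p_i)(1+4q)$. Since $p/(1-p)\le p+4p^2/3$ for $p\le1/4$,

$$\sum_i\frac{y_i}{D_{-i}}\le p_1+\frac{1-p_1}{1+4q}+\frac{4q}3=1-\frac{4q(1-p_1)}{1+4q}+\frac{4q}3\le1-\frac{3q}2+\frac{4q}3\le1.$$

This proves Eq. (22). As $n_i$ is independent of stream $i$, we have $\mathsf E\hat\mu=\mathsf E(X_1\wedge L)$. By Eqs. (2) and (22),

$$\mathsf V(\hat\mu)=\tfrac13\,s\,\mathsf E(1/n)\le b\,s\,\mathsf E[(k+1)/D]\le b.$$

*The sample size.* In both cases of the theorem, $s\le\sigma^2$, $s\to\sigma^2$ and $bL^2\to0$. The second moment of a score is at most $\mathsf EX_1^4$.

For a given stream, let $\mathcal G=\{a\ge s/2,\ S\ge0.9ks\}$. By Eq. (8) and $k\ge k_0$, this event fails with probability $o(b^p)$ for every $p$. Both $k$ and $n$ are bounded by a fixed power of $1/b$. Failure of $\mathcal G$ in any stream therefore contributes $o(1)$ to $\mathsf E(N)$.

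On $\mathcal G$ we have $k+1\ge s/(24b)$, and hence $S\ge2L^2$ for small $b$. It follows that

$$\frac D{k+1}\le\frac Sk+\frac{Cb}{s^2}\cdot\frac Qk\qquad\text{and}\qquad n\ge\frac{0.29\,s}b.$$

Since $\mathsf E(S/k)=s$ and $\mathsf E(Q/k)\le\mathsf EX_1^4$, we get $3\mathsf E(n)\le\sigma^2/b+O(1)$.

Stream $i$ uses $\max\{n_i,4k_0+2k\}$ claims, where $k$ and $a$ now refer to stream $i$. For small $b$, we have $6k_0\le0.04s/b$. When $\mathcal G$ holds in stream $i-1$,

$$(4k_0+2k-n_i)_+\le\Big(6k_0+\frac a{6b}-\frac{0.29s}b\Big)_+\le\frac{(a-1.5s)_+}{6b}.$$

As $a$ is the smaller of two independent averages, Chebyshev's inequality gives

$$\mathsf E(a-1.5s)_+\le\int_{s/2}^\infty\left(\frac{\mathsf EX_1^4}{k_0t^2}\right)^2dt=O(k_0^{-2})=O(b).$$

Thus $\mathsf E(N)\le n^\star+O(1)$.

*The bias.* If $X_1\le L$, the bias is zero. If $L=b^{-1/3}$, then

$$0\le\mu-\mathsf E\hat\mu=\mathsf E(X_1-L)_+\le L^{-3}\,\mathsf E[X_1^4\,\mathbb I(X_1>L)]=o(b).$$

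Together with $\mathsf V(\hat\mu)\le b$, this gives $\mathsf E(\hat\mu-\mu)^2\le b+o(b^2)$.
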